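# Sharp Thresholds for Fast Best-in-Class Regret in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Girard et al. obtain fast best-in-class regret in agnostic contextual bandits when the $\chi^2$-divergence between the best policy and any other is bounded by a power $\beta$ of the excess risk. We determine how far this assumption can be weakened, by replacing $\chi^2$ with a general $f$-divergence. For $\beta=1$, with $K$ actions, $N$ policies and horizon $T$, two explicit thresholds in $f$ separate three minimax rates: $\log N$, $K\log N$ and $\sqrt{KT\log N}$. The constant in the error bound can therefore decide the exponent of $T$. If the squared Hellinger distance is at most $C$ times the excess risk, that exponent is $0$ for $C<1$, $2/5$ for $C=1$ and $1/2$ for $C>1$. For deterministic policies, the transition occurs at Massart constant $1/2$. For $\beta<1$ we find the minimax rate up to constants, and show that $\chi^2$ cannot be replaced by a power divergence of any order in $(1,2)$.

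## 1 Introduction

In an agnostic contextual bandit, the learner competes with the best policy $\pi^\star$ in a class $\Pi$ and has no model of the losses. The worst-case regret is of order $\sqrt{KT\log N}$. Girard et al. [1] improve on it under a Hölderian error bound,
$$\mathbb E_X\,\chi^2\big(\pi^\star(X)\,\|\,\pi(X)\big)\le C\,\Delta(\pi)^\beta\qquad\text{for all }\pi\in\Pi,$$
where $\Delta$ is the excess risk. For finite and parametric classes, their pessimistic algorithm O2PL has regret $O(\log^2T)$ if $\beta=1$ and $\widetilde O(T^{(1-\beta)/(2-\beta)})$ otherwise.

This assumption makes good policies resemble $\pi^\star$, as any low-noise condition does. It also makes every policy cover the actions of $\pi^\star$, which excludes every nontrivial deterministic class. With full information, an error bound in Hellinger or total variation distance would suffice, whatever its constant. How much of the strength of $\chi^2$ does bandit feedback require?

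We answer with matching upper and lower bounds. For $\beta=1$, the answer depends on two numbers: the largest value $\kappa$ of the divergence, and the jump $J$ of $f'$ at $1$.

| Regime | Minimax regret |
|---|---|
| $\kappa>1$ | $\log N$ |
| $\kappa<1<\kappa+J$ | $K\log N$ |
| $\kappa+J<1$ | $\sqrt{KT\log N}$ |

Thus any of the usual unbounded divergences can replace $\chi^2$, with its arguments in either order, and the regret is then bounded in $T$. Below the second threshold, the assumption gives no improvement over the worst case. For $\beta<1$ there is much less room: even a Kullback–Leibler error bound leaves the exponent of $T$ at $1/2$.

**Organization.** Sections 2 and 3 give the background and the setting. Section 4 presents an algorithm and the main results. Section 5 proves one master theorem for upper bounds and one for lower bounds, and Section 6 applies them. The appendices treat the threshold cases.

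## 2 Related literature

The $\chi^2$ error bound was introduced by Zenati et al. [2] and used in the fully online setting in [1], which proves upper bounds only. Haddouche and Sakhi [3] obtain accelerated rates from a margin condition and coverage of the optimal actions. Bounds for stochastic experts [4, 5] depend on the diameter or capacity of the whole class, which we leave unrestricted.

For deterministic policies, fast rates are known under a margin condition together with a bounded disagreement coefficient [6, 7]. Foster et al. [7] show that a gap alone is insufficient in general. One of our constructions uses their idea of hiding a good action on rare contexts, and Theorem 4.3 shows that this obstruction ends at gap $1/2$. Without contexts, a known value separating the best arm from the others is a classical source of bounded regret [8].

Our algorithm combines Exp4 [9], optimistic loss estimates [10] and a logarithmically smoothed update [11], and adds a penalty for disagreement. The symmetrization in its analysis resembles the use of exchangeability for Thompson sampling [12]. The lower bound uses random coding and a change of measure.

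## 3 Problem Setup

There are $K\ge2$ actions and a class $\Pi$ of $N\ge2$ policies. Write $L=\log N$. A policy maps a context $x$ to a distribution $\pi(x)$ on actions. Contexts $X_t$ are i.i.d., and the loss $Y_t\in[0,1]$ has a fixed law given $(X_t,A_t)$. This is the model of [1] with losses shifted by one.

Let $R(\pi)$ be the expected loss of $\pi$, let $\pi^\star$ minimize it over $\Pi$, and set $\Delta(\pi)=R(\pi)-R(\pi^\star)$. At round $t$ the learner chooses a policy $p_t$ from past data and plays $A_t\sim p_t(X_t)$. Its regret is $\sum_{t\le T}\Delta(p_t)$. The learner is *proper* if each $p_t$ is a mixture of policies in $\Pi$, so that it can draw a policy from $\Pi$ and follow it.

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(\phi\|\phi')=\sum_a\phi'_af(\phi_a/\phi'_a)$, with the usual limits at zero.

**Condition 3.1 (Error bound).** For an exponent $\beta\in(0,1]$ and all $\pi\in\Pi$,
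$$\mathbb E_XD_f(\pi^\star(X)\|\pi(X))\le\Delta(\pi)^\beta .$$

Any multiplicative constant is absorbed into $f$. The minimax regret is
$$\mathfrak R=\sup_\Pi\ \inf_{\text{proper learners}}\ \sup_{\text{environments satisfying Condition 3.1}}\mathbb E\,\mathrm{Regret}_T .$$

Define the *profile* of $f$ by
$$k(u)=\frac{f(u)+uf(1/u)}{u-1},\qquad u>1 .$$
The numerator is convex and vanishes at $1$, so $k$ is continuous and nondecreasing. Its limits are
$$J:=k(1)=f'_+(1)-f'_-(1)\ge0,\qquad \kappa:=k(\infty)=f(0)+f'(\infty).$$
Adding the two divergences term by term gives
$$D_f(\phi\|\phi')+D_f(\phi'\|\phi)=\sum_a|\phi_a-\phi_a'|\;k\Big(\frac{\phi_a\vee\phi'_a}{\phi_a\wedge\phi'_a}\Big).\tag{1}$$

| Divergence | $k(u)$ | $J$ | $\kappa$ |
|---|---|---|---|
| $\chi^2$, either order | $u-1/u$ | $0$ | $\infty$ |
| KL, either order | $\log u$ | $0$ | $\infty$ |
| Squared Hellinger, $f(u)=(\sqrt u-1)^2/2$ | $(\sqrt u-1)/(\sqrt u+1)$ | $0$ | $1$ |
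| Total variation | $1$ | $1$ | $1$ |

We assume throughout that $k(u)\ge c_f(u-1)$ on $(1,2]$ for some $c_f>0$. This holds whenever $f''(1)>0$ or $J>0$. Implicit constants depend only on $f$ and $\beta$.

## 4 Consensus-Weighted Policy Learning

Clipping importance weights makes poorly covered policies look better than they are. We offset this by charging each policy for its divergence from the policies that currently have weight. The error bound guarantees that $\pi^\star$ can afford the charge.

**Algorithm 1.** The parameters are $M\ge2$, $\eta\in(0,1/2]$, $\theta\in(0,1)$ and the discrepancy $d=\min\{D_f,4\}$. Let $q_1$ be uniform on $\Pi$. At round $t$:

1. Play $p_t=\sum_\pi q_t(\pi)\pi$.
2. For each $\pi$, compute $d_t(\pi)=\sum_{\pi'}q_t(\pi')\,d(\pi(X_t),\pi'(X_t))$ and
$$\xi_t(\pi)=\Big(\min\Big\{\frac{\pi(A_t\mid X_t)}{p_t(A_t\mid X_t)},M\Big\}-1\Big)Y_t,\qquad z_t(\pi)=\xi_t(\pi)+\theta d_t(\pi).$$
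3. Set $q_{t+1}(\pi)\propto q_t(\pi)/(1+\eta z_t(\pi))$.

### 4.1 Main regret bounds

The upper bounds below hold for all $K,N,T$. They come from Algorithm 1 or from Exp4, which is proper and has expected regret at most $\sqrt{2KTL}$ [13, Theorem 4.2]. **The lower bounds assume $N\ge C_0(KT)^5$** for a large constant $C_0$, which allows $L=O(\log KT)$. Except in Theorem 4.3(ii), they also hold against improper learners.

**Theorem 4.1 (Trichotomy).** Let $\beta=1$.

- (a) If $\kappa>1$, then $\mathfrak R\lesssim\min\{T,L\}$. This is tight if $J<1$.
- (b) If $\kappa\le1<\kappa+J$, then $\mathfrak R\lesssim\min\{T,KL\}$. This is tight if $\kappa<1$, and tight up to a factor $\log(eK)$ if $\kappa=1$.
- (c) If $\kappa+J<1$, then $\mathfrak R\asymp\min\{T,\sqrt{KTL}\}$.

For $\beta<1$, define the following, with $\sup\emptyset=0$:
$$\Phi(z)=z\sup\Big\{\frac u{k(u)}:u\ge2,\ k(u)\le z\Big\},\qquad r=\inf\{\zeta>0:\Phi(\zeta^{\beta-1})L\le\zeta T\}.$$

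**Theorem 4.2 (Hölderian exponents).** If $\beta<1$, then $\mathfrak R\asymp\min\{Tr,\sqrt{KTL}\}$.

For deterministic policies and $\beta=1$, Condition 3.1 is the Massart-type condition $h\Pr(\pi(X)\ne\pi^\star(X))\le\Delta(\pi)$, with $h=\kappa$.

**Theorem 4.3 (At and near the threshold).** Let $\beta=1$. In both cases below, $\Psi/\log(KT)\lesssim\mathfrak R\lesssim\Psi$ with universal constants.

- (i) Restrict to deterministic classes, with $h\in(0,1]$ and $\gamma=(2h-1)_+$. Then, with $1/0=\infty$,
$$\Psi=\min\Big\{T,\ \sqrt{KTL},\ \Big(\frac K\gamma+\frac1{\gamma^2}\Big)L\Big\}.$$
- (ii) For $f(u)=(\sqrt u-1)^2/2$,
$$\Psi=\min\{T,\ KL+(KT)^{2/5}L^{3/5}\}.$$

**Corollary 4.4 (Infinite classes).** Let $\beta=1$ and $\kappa>1$. If $\Pi$ contains a $(1/T)$-net of size $N$ for $\sup_x\|\pi(x)-\pi'(x)\|_1$, then expected regret $O(\log N)$ is attainable. For the parametric classes of [1] with finitely many actions, this is $O(\log T)$.

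### 4.2 Discussion of the error bound

For $f(u)=u^q-1$ with $q>1$, we have $k(u)\asymp u^{q-1}$ on $[2,\infty)$. With $\bar q=\min\{q,2\}$ and $T\ge L$, Theorem 4.2 gives
$$\mathfrak R\asymp\min\big\{T(L/T)^{(\bar q-1)/(\bar q-\beta)},\ \sqrt{KTL}\big\}.$$
So the exponent of [1] is attained exactly when $q\ge2$, and the exponent is below $1/2$ exactly when $q+\beta>2$. For KL, $\Phi$ grows exponentially and $r$ decays only logarithmically.

O2PL does not cover all of regime (a). Take one context, losses $(1,0)$, $\pi_0=(1,0)$ and $\pi^\star=(\frac12,\frac12)$. Then $\frac12\chi^2(\pi_0\|\pi^\star)=\Delta(\pi_0)$, which is Condition 3.1 with $\kappa=\infty$. Started at $\pi_0$, O2PL gives both policies the same empirical risk and gives $\pi^\star$ the larger penalty. It never moves, and its regret is $T/2$.

## 5 Two master theorems

### 5.1 Upper bounds

Fix a context $x$ and a distribution $q$ on $\Pi$. Let $\phi,\phi'$ be independent copies of $\pi(x)$ for $\pi\sim q$. Put $p=\mathbb E\phi$ and $W_a=\phi_a/p_a$, omitting actions with $p_a=0$. The clipped mass, clipped variance and mean discrepancy are
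$$U=\sum_ap_a\mathbb E(W_a-M)_+,\qquad V=\sum_ap_a\mathbb E(W_a\wedge M-1)^2,\qquad \bar d=\mathbb E\,d(\phi,\phi').$$

**Condition 5.1 (Discrepancy pays for clipping).** For some $\zeta'\ge0$ and all $x,q$,
$$U+4\eta V\le(\theta-16\eta)\bar d+\zeta'.$$

**Theorem 5.2.** Assume Condition 5.1. Let $\pi^\circ\in\Pi$ and $\zeta\ge0$ satisfy $\mathbb E_Xd(\pi^\circ(X),\pi(X))\le R(\pi)-R(\pi^\circ)+\zeta$ for all $\pi\in\Pi$. Then, with probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}\big(R(p_t)-R(\pi^\circ)\big)\le\frac1{1-\theta}\Big(\frac{L+2\log(2/\delta)}\eta+(\zeta+\zeta')T\Big).$$
The bound holds in expectation without the term in $\delta$.

*Proof.* Let $Z_t=\sum_\pi q_t(\pi)/(1+\eta z_t(\pi))$. We have $\eta z_t\ge-1/2$ and $z_t^2\le2\xi_t^2+8d_t$. Also $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$.

Condition on the past and on $X_t$. Since $\mathbb E(1-W_a\wedge M)=\mathbb E(W_a-M)_+$, the $q_t$-average of $-\xi_t$ has mean at most $U$. The $q_t$-average of $\xi_t^2$ has mean at most $V$. Therefore the conditional mean of $Z_t$ is at most
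$$1+\eta\,(U-\theta\bar d+4\eta V+16\eta\bar d)\le e^{\eta\zeta'}.$$

Next let $\Delta_t=R(p_t)-R(\pi^\circ)$ and condition on the past only. As $q_t$ has full support and $Y_t\ge0$, the mean of $\xi_t(\pi^\circ)$ is at most $-\Delta_t$. The mean of $d_t(\pi^\circ)$ is at most $\Delta_t+\zeta$. Hence
$$F_T=\prod_{t\le T}Z_te^{-\eta\zeta'},\qquad F'_T=\prod_{t\le T}(1+\eta z_t(\pi^\circ))\,e^{\eta((1-\theta)\Delta_t-\zeta)}$$
are positive supermartingales starting at $1$. The inequality $q_{T+1}(\pi^\circ)\le1$ rearranges to
$$\eta\sum_{t\le T}\big((1-\theta)\Delta_t-\zeta-\zeta'\big)\le L+\log F_T+\log F'_T .$$
Apply Ville's inequality to each supermartingale, or Jensen's inequality for the expectation. ∎

### 5.2 Lower bounds

A *gadget* is a finitely supported random pair $S=(\phi,\ell)$, consisting of an action distribution and a vector in $[0,1]^K$, together with a fixed reference vector $m\in[0,1]^K$. Let $\phi'$ be an independent copy of $\phi$, and let $\mathrm{kl}$ be the binary relative entropy. Set
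$$G=\mathbb E\langle\phi'-\phi,\ell\rangle,\qquad D=\mathbb ED_f(\phi\|\phi'),\qquad B=\mathbb E\big[\langle\phi,\ell\rangle-\min_a\ell_a\big],$$
$$c_a=\mathbb E[\ell_a-\langle\phi,\ell\rangle],\qquad I_a=\mathbb E\,\mathrm{kl}(\ell_a,m_a).$$
Here $c_a$ is the regret of playing $a$ without knowing the best policy, and $I_a$ is the information gained by doing so. The number $B$ bounds what an improper learner can win back per round. Note that $G=\sum_a(\mathbb E\phi_a)c_a$.

**Theorem 5.3.** Suppose $D\le G^\beta$. Let $g,\Lambda>0$ and $b,\Gamma\ge1$ satisfy, for all $a$,
$$c_a\ge\max\{g,\Lambda I_a\},\qquad B\le bg,\qquad \mathrm{kl}(\ell_a,m_a)\le\Gamma\ \text{ a.s.}$$
If $L\ge32b$ and $N^{1/4}\ge\sqrt K\max\{8/g,2\Gamma T\}$, there is a class of $N$ policies on which every learner has expected regret at least
$$\tfrac14\min\{gT,\ \Lambda L/(8b)\}$$
in some environment satisfying Condition 3.1. For proper learners, one may take $b=1$ and drop the hypothesis on $B$.

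*Proof.* Let $n=\min\{T,\Lambda L/(8bg)\}$ and $\rho=n/T$. Decrease $\Lambda$ if necessary so that $\Lambda L=8bgn$.

**Step 1: construction.** With probability $1-\rho$ the context is a symbol $\bot$, on which all policies agree and all losses vanish. Otherwise it is a list $(S_1,\dots,S_N)$ of independent copies $S_i=(\phi^i,\ell^i)$, and policy $\pi_i$ plays $\phi^i$.

In environment $i$, action $a$ has Bernoulli loss with mean $\ell^i_a$. Each $\pi_j$ with $j\neq i$ then has excess risk $\rho G>0$ and divergence $\rho D\le(\rho G)^\beta$. So Condition 3.1 holds.

In a reference environment $0$, the mean is $m_a$ instead. Let $Q_{i,t}$ be the likelihood ratio of environment $i$ to environment $0$ after $t$ rounds. Let $\tau_i$ be the first time it exceeds $\sqrt N$. Draw the true index $i^\star$ uniformly, and write
$$\tau=\tau_{i^\star},\qquad P=\Pr(\tau\le T),\qquad E_t=\mathbf 1\{t\le\tau,\ X_t\ne\bot\}.$$

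**Step 2: up to time $\tau$, the action is almost independent of $S_{t,i^\star}$.** Let $\psi(S,a)$ be bounded, with mean $\bar\psi(a)$ over $S$. Put $w_i=Q_{i,t-1}\mathbf 1\{t\le\tau_i\}/N$. The law of $(X_t,A_t)$ given the past is the same in all environments, so
$$\mathbb E\big[E_t\big(\psi(S_{t,i^\star},A_t)-\bar\psi(A_t)\big)\big]=\rho\,\mathbb E_0\Big[\sum_iw_i\big(\psi(S_{t,i},A_t)-\bar\psi(A_t)\big)\,\Big|\,X_t\ne\bot\Big].$$
The $w_i$ are determined by the past, with $w_i\le N^{-1/2}$ and $\mathbb E_0\sum_iw_i\le1$. Hence $\mathbb E_0\sum_iw_i^2\le N^{-1/2}$.

For each fixed action, the summands are independent and centered given the past. Bound the square of the sum at $A_t$ by the total of these squares over all $K$ actions. This gives
$$\big|\mathbb E\big[E_t\big(\psi(S_{t,i^\star},A_t)-\bar\psi(A_t)\big)\big]\big|\le\rho\|\psi\|_\infty\sqrt K\,N^{-1/4}.\tag{2}$$

**Step 3: regret.** Let $\Sigma=\mathbb E\sum_{t\le T}E_tc_{A_t}$. Apply (2) to $\psi=\ell_a-\langle\phi,\ell\rangle$. The errors sum to at most $gn/8$. Each round after $\tau$ has regret at least $-\rho B$, and at least $0$ for a proper learner. Thus
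$$\mathbb E\,\mathrm{Regret}_T\ge\Sigma-gn/8-bgnP.\tag{3}$$
Since $c_a\ge g$, we also have $\Sigma\ge gn(1-P)$.

**Step 4: information.** Let $Q=Q_{i^\star,\tau\wedge T}$. The chain rule and (2) with $\psi=\mathrm{kl}(\ell_a,m_a)$ give $\mathbb E\log Q\le\Sigma/\Lambda+1/2$.

Changing measure and using $y\log(1/y)\le1/e$ gives $\mathbb E(\log Q)_-\le1/e$. So $\mathbb E\log Q\ge PL/2-1/e$, and
$$\Sigma\ge\Lambda(PL/2-1)\ge4bgnP-gn/4 .$$
Averaging the two lower bounds on $\Sigma$ gives $\Sigma\ge3gn/8+bgnP$. By (3), the regret averaged over $i^\star$ is at least $gn/4$. ∎

In every application below, $b\lesssim1$, $g\gtrsim1/T$ and $\Gamma\lesssim\log(KT)$. The conditions on $N$ then follow from $N\ge C_0(KT)^5$. Actions that a gadget does not use receive $\phi_a=0$ and $\ell_a=m_a=1$.

## 6 Regret analysis

### 6.1 Control of the clipped mass and variance

Let $\bar k=\min\{k,2\}$ and $v=\sup_{1<u\le M}(u-1)/\bar k(u)$, which is finite. The two thresholds come from parts (i) and (ii) of the next lemma.

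**Lemma 6.1.** For all $x$ and $q$:

- (i) $\bar d\ge\bar k(M)\,U$.
- (ii) If $M>K+1$, then $\bar d\ge(1-K/M)\big(\bar k(1)+\bar k(M-K)\big)U$.
- (iii) $V\le4v\bar d$.

*Proof.* Since $\sum_a|\phi_a-\phi'_a|\le2$, identity (1) gives
$$d(\phi,\phi')+d(\phi',\phi)\ge\sum_a|\phi_a-\phi_a'|\,\bar k\Big(\frac{\phi_a\vee\phi'_a}{\phi_a\wedge\phi'_a}\Big).\tag{4}$$
By exchangeability, $\bar d\ge\sum_ap_a\mathbb E[(W_a-W'_a)_+\bar k(W_a/W'_a)]$, where $W'_a=\phi'_a/p_a$.

(i) The integrand is at least $\bar k(M)(W_a-MW'_a)_+$. Apply Jensen's inequality in $W'_a$, which has mean $1$.

(ii) Call $\phi$ *rare* if $\phi_a>Mp_a$ for some $a$. By Markov's inequality, this has probability at most $K/M$. Let $u=M-K$. We have
$$\sum_a(\phi'_a-\phi_a)_+=\sum_a(\phi_a-\phi'_a)_+\ge\sum_a(\phi_a-u\phi'_a)_+ .$$
So the right side of (4) is at least $(\bar k(1)+\bar k(u))\sum_a(\phi_a-u\phi'_a)_+$. By exchangeability,
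$$\bar d\ge\mathbb E\big[\mathbf 1\{\phi\text{ rare},\ \phi'\text{ not rare}\}\big(d(\phi,\phi')+d(\phi',\phi)\big)\big].$$
For fixed $\phi$, Jensen's inequality gives
$$\mathbb E\big[\mathbf 1\{\phi'\text{ not rare}\}(\phi_a-u\phi'_a)_+\big]\ge\big((1-K/M)\phi_a-up_a\big)_+=(1-K/M)(\phi_a-Mp_a)_+ .$$
Only rare $\phi$ contribute to $U$, so (ii) follows.

(iii) For all $u>1$ we have $v\bar k(u)\ge u\wedge M-1$. Therefore
$$v\,(W_a-W'_a)_+\bar k(W_a/W'_a)\ge\int_1^M(W_a-yW'_a)_+\,dy .$$
By Jensen's inequality in $W_a'$, the mean of the integral is at least $\frac12\mathbb E(W_a\wedge M-1)_+^2$. By Jensen's inequality in $W_a$, it is also at least $\mathbb E\int_1^2(1-yW'_a)_+dy\ge\frac12\mathbb E(1-W'_a)_+^2$. Add the two bounds, multiply by $p_a$ and sum over $a$. ∎

Suppose part (i) or (ii) gives $\bar d\ge C_1U$ with $C_1>1$. Then Condition 5.1 holds with
$$\zeta'=0,\qquad\theta=\frac{1+1/C_1}2,\qquad\eta=\frac{1-1/C_1}{32(v+1)}.$$
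Theorem 5.2 yields, with a constant depending only on $C_1$,
$$\mathbb E\,\mathrm{Regret}_T\lesssim(v+1)L+\zeta T.\tag{5}$$

### 6.2 A family of hard instances

The *needle gadget* has a default action $0$ and risky actions $1,\dots,K'$, where $1\le K'\le K-1$. With probability $\epsilon\le1/8$, one uniformly chosen risky action is marked. Let $\iota_a$ indicate that $a$ is marked, and put $\iota_0=\sum_{a\ge1}\iota_a$ and $\epsilon'=\epsilon/K'$. For parameters $s,\lambda>0$ and $\nu,\lambda_0\ge0$, set
$$\phi_a=\nu+s\iota_a,\qquad\ell_a=m_1-\lambda\iota_a\qquad(1\le a\le K'),$$
$$\phi_0=1-K'\nu-s\iota_0,\qquad\ell_0=m_0+\lambda_0\iota_0 .$$
The reference vector is $(m_0,m_1,\dots,m_1)$. Since $G=-\sum_a\mathrm{Cov}(\phi_a,\ell_a)$, and by (1),
$$G=\epsilon s\big[(1-\epsilon')\lambda+(1-\epsilon)\lambda_0\big],\qquad D=\epsilon s\big[(1-\epsilon')k_1+(1-\epsilon)k_0\big],\tag{6}$$
where
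$$k_1=k\Big(1+\frac s\nu\Big),\qquad k_0=k\Big(1+\frac s{1-K'\nu-s}\Big).$$
We always choose
$$m_0=m_1-\omega-\epsilon'\lambda-\epsilon\lambda_0,\qquad\omega=\frac G{2(K'\nu+\epsilon s)}.$$
Then $c_a=c_0+\omega$ for risky $a$, and $G=c_0+\omega(K'\nu+\epsilon s)$ gives $c_0=G/2$. Since $m_0\le m_1$, we have $B\le\mathbb E[\ell_0-\min_a\ell_a]\le\epsilon(\lambda+\lambda_0)$.

So if $D\le G^\beta$ and all probabilities and losses lie in $[0,1]$, Theorem 5.3 applies with
$$g=G/2,\qquad b=3/s,\qquad\Lambda=\min\{\omega/I_1,\ g/I_0\}.\tag{7}$$
Note that $I_0=0$ when $\lambda_0=0$.

### 6.3 Proof of Theorem 4.1 and Corollary 4.4

**Upper bounds.** In (a), fix $M\ge2$ with $k(M)>1$, and use Lemma 6.1(i) and (5) with $\zeta=0$.

In (b), let $M=jK$, where the constant $j\ge3$ satisfies $(1-1/j)(J+k(j-1))>1$. Here $J>0$, so $v\le M/J\lesssim K$. Use Lemma 6.1(ii) and (5).

In (c), use Exp4.

**Lower bound in (a).** For a uniform sign $\sigma$, take
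$$\phi=(\tfrac12+\sigma s,\ \tfrac12-\sigma s),\qquad\ell=(\tfrac{1-\sigma}2,\ \tfrac{1+\sigma}2),\qquad m=(\tfrac12,\tfrac12).$$
Then $G=c_a=s$, $I_a=\log2$, $B\le1/2$ and $D=s\,k(\frac{1+2s}{1-2s})$. Since $J<1$, a small constant $s$ gives $D\le G$. Apply Theorem 5.3 with $g,b,\Lambda\asymp1$.

**Lower bound in (b).** In the *label gadget*, $\phi$ is the point mass at a uniform action $i$, and $\ell_a=\kappa\mathbf 1\{a\ne i\}$. Then $D=G=c_a=\kappa(1-1/K)$ and $B=0$.

If $\kappa<1$, take $m_a=\kappa$. This gives $I_a=K^{-1}\log\frac1{1-\kappa}$ and $\Lambda\asymp K$. If $\kappa=1$, take $m_a=1-1/K$. This gives $I_a\le\log(eK)/K$ and $\Lambda\gtrsim K/\log(eK)$.

**Lower bound in (c).** Fix $\lambda\in(\kappa+J,1)$ and $s\in(0,1)$ with $\kappa+k(1/(1-s))\le\lambda$. Use the needle gadget with $K'=K-1$, $\nu=\lambda_0=0$ and $m_1=\lambda$.

By (6) and $\epsilon'\le\epsilon$, we have $D\le G$. Also $m_0=\omega=\lambda(1-\epsilon')/2$ and $I_1=\epsilon'\log\frac1{1-\lambda}$. By (7), the regret is $\gtrsim\min\{\epsilon T,KL/\epsilon\}$. Take $\epsilon$ equal to
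$$\epsilon_0:=\tfrac18\min\{1,\sqrt{KL/T}\}.$$

**The corollary.** Take $M$ as in (a), and replace $f$ outside $[1/M,M]$ by tangent lines at the endpoints. This does not increase $f$ and leaves $k$ unchanged on $(1,M]$. It also makes $D_f$ Lipschitz in its first argument for the $\ell_1$ norm. Run Algorithm 1 on the net, and let $\pi^\circ$ be the net point nearest to $\pi^\star$. Theorem 5.2 applies with $\zeta=O(1/T)$, and $T\Delta(\pi^\circ)\le1$. ∎

### 6.4 Proof of Theorem 4.2

The function $\Phi$ is nondecreasing. It vanishes for $z<k(2)$ and is at least $2z/k(2)\ge2$ otherwise. Hence $1/T\lesssim r\lesssim1$.

**Upper bound.** Given Exp4, it suffices to attain $O(Tr)$. Let $z=(2r)^{\beta-1}$, so that $\Phi(z)L\le2rT$. If $z<k(2)$, then $r\gtrsim1$ and the claim is trivial. Otherwise $\Phi(z)<\infty$ implies that there is a largest $M\ge2$ with $k(M)\le z$. By continuity, $k(M)=z$.

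Define $\zeta\asymp r$ by $\zeta^{1-\beta}=2/z$, and run Algorithm 1 with $\tilde f=\zeta^{1-\beta}f$. Condition 3.1 gives
$$\mathbb E_XD_{\tilde f}(\pi^\star(X)\|\pi(X))\le\zeta^{1-\beta}\Delta(\pi)^\beta\le\Delta(\pi)+\zeta .$$
The profile of $\tilde f$ equals $2$ at $M$, so $C_1=2$. For $\tilde f$ we have $v\le\frac12\max\{z/c_f,\Phi(z)\}\lesssim\Phi(z)$. Now (5) gives regret $O(Tr)$.

**Lower bound.** Let $\zeta=\min\{1,r/2,\sqrt{KL/T}\}$. Since $\zeta<r$, there is $u\ge2$ such that
$$\lambda:=\tfrac14\zeta^{1-\beta}k(u)\le\tfrac14,\qquad uL/(4\lambda)>\zeta T .$$
Use the needle gadget with this $\lambda$ and
$$\lambda_0=0,\quad m_1=\tfrac12,\quad s=\tfrac14,\quad\nu=\frac1{4(u-1)},\quad K'=\min\{K-1,\lfloor u-1\rfloor\},\quad\epsilon=\frac{c\zeta}\lambda .$$
For a small constant $c$, we have $\epsilon\le4c/k(2)\le1/8$ and $c\zeta/8\le G\le c\zeta/4$. Since $\omega\le\lambda/2$, we have $m_0\in[1/4,1/2]$.

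As $K'\nu\le1/4$, we have $k_0\le k(3/2)\le k(u)=k_1$. By (6), $D\le8G\zeta^{\beta-1}$, which is at most $G^\beta$ for small $c$.

Finally, $\omega\asymp\min\{\lambda,\epsilon\lambda u/K'\}$ and $I_1\le4\epsilon\lambda^2/K'$. Using $K'\asymp\min\{K,u\}$ and $\zeta\lesssim\lambda$,
$$\Lambda\gtrsim\min\{K'/\zeta,\ u/\lambda\}\gtrsim\min\{K/\zeta,\ u/\lambda\}\gtrsim\zeta T/L .$$
Theorem 5.3 gives regret $\gtrsim\zeta T\asymp\min\{Tr,\sqrt{KTL}\}$. ∎

## 7 Conclusion

For $\beta=1$, the $\chi^2$ assumption of [1] can be weakened to any $f$-divergence error bound with $\kappa+J>1$, and fast rates are impossible when $\kappa+J<1$. For $\beta<1$, the rate is set by the growth of the profile $k$.

Three questions remain open. On the critical line $\kappa+J=1$ we have solved only the Hellinger and total variation cases, up to a logarithm. Our lower bounds do not address nonparametric entropy. Finally, Algorithm 1 enumerates $\Pi$ and needs to know $f$ and $\beta$.

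## Appendix A. Proof of Theorem 4.3(i)

**Upper bound.** Given Exp4, we may assume $\gamma>0$. Take
$$M=4K,\qquad\theta=1-\gamma/4,\qquad\eta=(64K+96/\gamma)^{-1},$$
so that $4\eta M\le1/4$. Let $u=1-\max_ap_a$ and $\varrho=1-\sum_ap_a^2$. Then $\bar d=h\varrho$ and $\varrho\ge\max\{u,2u(1-u)\}$.

Here $W_a$ equals $1/p_a$ with probability $p_a$ and is $0$ otherwise. If $p_a\ge1/M$, action $a$ contributes $4\eta(1-p_a)$ to $U+4\eta V$. If $p_a<1/M$, it contributes at most $p_a-Mp_a^2+4\eta(M^2p_a^2+p_a)$.

So a most likely action contributes $4\eta u$, and every other action contributes at most
$$(1+4\eta)p_a-\tfrac34\min\{p_a,Mp_a^2\}.$$
Summing over these other actions and using Cauchy–Schwarz,
$$\tfrac34\sum\min\{p_a,Mp_a^2\}\ge\tfrac34\sum\frac{Mp_a^2}{1+Mp_a}\ge\frac{3u^2}{1+4u}\ge\min\{u^2,u/2\}.$$
Hence $U+4\eta V\le(1/2+8\eta)\varrho$. Also $(\theta-16\eta)h\ge1/2+\gamma/4-16\eta\ge1/2+8\eta$. So Condition 5.1 holds with $\zeta'=0$, and Theorem 5.2 gives
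$$\mathbb E\,\mathrm{Regret}_T\le(256K/\gamma+384/\gamma^2)L .$$

**Lower bound.** If $\gamma>1/64$, use the label gadget with $\ell_a=\mathbf 1\{a\ne i\}$, for which $D=hG\le G$.

Otherwise let $\gamma'=\max\{\gamma,1/(64T)\}$. Replacing $\gamma$ by $\gamma'$ does not change $\Psi$. Use the needle gadget with $K'=K-1$, $s=1$, $\nu=0$ and $m_1=\lambda=1-\gamma'$. Its policies are deterministic, and $k_0=k_1=h\le(1+\gamma')/2$. By (6), $D\le G$ whenever
$$(1-\epsilon')(1-3\gamma')\ge(1-\epsilon)(1+\gamma'-2\lambda_0).\tag{8}$$
For $\lambda_0\le2\gamma'$ we have $m_0\in[1/4,1/2]$, $\omega\asymp1$ and $g\asymp\epsilon$. Moreover $I_1=\epsilon'\log(1/\gamma')$ and $I_0\lesssim\epsilon\lambda_0^2$. By (7), the regret is
$$\gtrsim\min\{\epsilon T,\ KL/\epsilon,\ L/\lambda_0^2\}\big/\log(KT).$$
We make two choices of parameters.

- Taking $\lambda_0=2\gamma'$ and $\epsilon=\epsilon_0$ satisfies (8). The minimum is then $\gtrsim\min\{T,\sqrt{KTL},L/\gamma'^2\}$.
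- If $K\ge3$, then $\epsilon'\le\epsilon/2$, so taking $\lambda_0=0$ and $\epsilon=\max\{\epsilon_0,8\gamma'\}$ satisfies (8). The minimum is then $\gtrsim\min\{T,\sqrt{KTL},KL/\gamma'\}$.

The larger of these is $\gtrsim\Psi$. When $K=2$, the first suffices. ∎

## Appendix B. Proof of Theorem 4.3(ii)

**Upper bound.** Take
$$M=\max\{\sqrt{384K},(KT/L)^{1/5}\}\ge16,\qquad\eta=\frac1{32M},\qquad\theta=1-\eta .$$
We verify Condition 5.1 with $\zeta'=O(K/M^4)$. Theorem 5.2 then gives regret $O(M^2L+KT/M^3)$, as required.

Let $\sigma_a=\mathbb E\sqrt{\phi_a}\le\sqrt{p_a}$ and $H_a=(\sqrt{\phi_a}-\sigma_a)^2$. Then $\bar d=\mathbb E\sum_aH_a=1-\sum_a\sigma_a^2$. The part of $V$ that comes from $W_a<1$ is at most
$$4\,\mathbb E\sum_a(\sqrt{p_a}-\sqrt{\phi_a})^2=8\sum_a(p_a-\sqrt{p_a}\,\sigma_a)\le8\bar d .$$
Put $y_a=p_a[(W_a-M)_++4\eta(W_a\wedge M-1)_+^2]$. It suffices to show
$$\mathbb E\sum_ay_a\le(1-49\eta)\bar d+O(K/M^4).\tag{9}$$
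When $W_a\ge1$, we have $H_a\ge p_a(\sqrt{W_a}-1)^2$. There are three ranges.

- If $W_a\le M$, then $y_a\le16\eta MH_a=H_a/2$.
- If $M<W_a\le M^2/16$, then $y_a\le p_a(W_a-7M/8)\le(1-4/M)H_a$.
- If $W_a>M^2/16$, then $y_a\le\phi_a\le(1-4/M)H_a+12\phi_a/M$.

Let $u$ be the $\phi$-mass of the third range. Summing over actions,
$$\sum_ay_a\le\Big(1-\frac4M\Big)\sum_aH_a+\Big[\frac{12u}M-\frac14\sum_{W_a\le M}H_a\Big].\tag{10}$$
We claim that the bracket is nonpositive if $u\ge\max\{4\bar d,432/M\}$. Let $u'\ge u$ be the $\phi$-mass of $\{a:W_a>M\}$. Restricted to the remaining actions, $\sqrt\phi$ has squared norm $1-u'$, while $\sigma$ has squared norm at least $1-\bar d-u'/M$. Both norms are at most $1$, so the distance between these vectors is at least $(u'-u'/M-\bar d)/2\ge u/3$. The bracket is therefore at most $12u/M-u^2/36\le0$.

Two cases remain. By Markov's inequality, $\Pr(u>0)\le16K/M^2$, so
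$$\mathbb E[u\,\mathbf 1\{u<4\bar d\}]\le64K\bar d/M^2\le\bar d/6 .$$
If $u<432/M$, every action in the third range has $p_a\le6912/M^3$, so
$$\mathbb E[u\,\mathbf 1\{u<432/M\}]\le6912K/M^3 .$$
Taking expectations in (10) gives $\mathbb E\sum_ay_a\le(1-2/M)\bar d+O(K/M^4)$. Since $2/M=64\eta$, this proves (9).

**Lower bound.** If $KL\ge(KT)^{2/5}L^{3/5}$, use the label gadget with $\kappa=1$. Otherwise use the needle gadget with
$$s=\tfrac14\Big(\frac L{KT}\Big)^{1/5},\quad K'=K-1,\quad\epsilon=K's^2\le\tfrac1{16},\quad\nu=s^3,\quad\lambda_0=0,\quad m_1=\lambda=1-\frac s2 .$$
Here $k_1=1-2/(1+\sqrt{1+s^{-2}})\le1-s$. Since $k(u)\le(u-1)/4$ and $K'\nu+s\le1/2$, we have $k_0\le s/2$. So $D\le G$ by (6).

Moreover $\omega=\lambda(1-\epsilon')/4$, $m_0=3\omega$, $g\asymp Ks^3$ and $I_1=s^2\log(2/s)$. Theorem 5.3 for proper learners, with $b=1$, gives regret
$$\gtrsim\min\Big\{Ks^3T,\ \frac L{s^2\log(2/s)}\Big\}\gtrsim\frac{(KT)^{2/5}L^{3/5}}{\log(KT)}.\qquad∎$$
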